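# Exact Trade-offs Between Risk of Collision and Connectivity in Time-Delayed Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider platoons of $n\ge4$ double integrators that are driven by white noise and communicate, with a uniform time-delay, over an undirected graph with nonnegative weights. Somarakis, Ghaedsharaf and Motee proved a lower bound on the product of the collision risk of a pair of vehicles and the square root of the total effective resistance. We determine exactly which combinations of risk and resistance can occur for a given pair. This yields the best constant in their inequality, as well as a sharp uncertainty relation with an explicit constant. We then impose one variance bound on all pairs. For a fixed ratio of position to velocity gains, and a fixed bound above the least attainable variance, the resistance is confined to a window whose ends have orders $n^2$ and $n^{5/2}$. We compute both ends up to remainders whose exact orders are $1$ and $n^{7/4}$. The proofs rest on a partial fraction expansion of the steady-state variance.

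## I. Introduction

Vehicles in a platoon keep their distances by exchanging positions and velocities. When the information arrives late, strong coupling brings the network close to instability and amplifies noise. Weak coupling leaves the noise uncorrected. A designer therefore needs to know which levels of connectivity are compatible with a prescribed risk of collision.

We study this question for the model of Somarakis, Ghaedsharaf and Motee [1]. Their trade-off theorem [1, Theorem 7] bounds $\mathcal R^{C,i}_\varepsilon\sqrt{\Xi_{\mathcal G}}$ from below. Here $\mathcal R^{C,i}_\varepsilon$ is the value-at-risk of collision between vehicles $i$ and $i+1$, and $\Xi_{\mathcal G}$ is the total effective resistance of the communication graph. The bound comes from minimizing the terms of a series separately, and it does not identify the values that a network can attain.

*Related Literature:* Inequalities of this type were obtained for first-order consensus networks in [2], and related limits for power networks appear in [3]. For platoons, Liu, Somarakis and Motee [4] derive delay-induced limits on covariances and on the risk of cascading collisions. Pandey and Motee [5] bound the entropic value-at-risk through the extreme Laplacian eigenvalues. To our knowledge, the attainable region of risk and resistance has not been determined.

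For first-order delayed networks, the steady-state variance is convex in the Laplacian eigenvalues [6]. For double integrators, [7] uses a first-order approximation based on separation of time scales. Exact evaluation of quadratic costs of delay systems, in particular by contour integration, is classical [8], and variances of second-order delay equations are computed in [9]. We use contour integration to obtain a representation in which the dependence on the gain is explicit.

Without delay, the variances of second-order networks are governed by biharmonic distances [10], and their growth under local feedback is studied in [11]. Our Theorem 4 rests on a shifted biharmonic expression that remains a lower bound when delay is present.

*Our Contributions:* All results concern the model of Section III, with $n\ge4$ and delay $\tau>0$.

In Section IV we expand the modal variance in partial fractions and deduce two convexity properties. In Section V we find the exact attainable region for one pair of vehicles. We obtain the best constant in [1, Theorem 7], which is strictly larger than the constant given there unless both vanish. We also show that the variance $\sigma_i^2$ of an inter-vehicle distance, under noise of magnitude $g$, satisfies

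$$\sigma_i^2\Big(\Xi_{\mathcal G}-\frac2\pi n(n-1)\tau\Big)>\frac{32}{\pi^5}\,g^2\tau^4\,n\big(\sqrt{n-1}+\sqrt2\big)^2 .$$

The right-hand side is best possible for each $n$ when the graph and the gain ratio are both free.

In Section VI we fix the gain ratio and constrain all pairs simultaneously. The trade-off then becomes two-sided, and we locate both of its boundaries asymptotically in $n$. Section VII describes the graphs that approach the boundaries. Proofs are collected in the appendices.

## II. Preliminaries

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$, let $\mathbf 1$ be the vector of ones, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. We write $x_+=\max\{x,0\}$. For $1\le i\le n-1$, put

$$\tilde{\mathbf e}_i=\mathbf e_{i+1}-\mathbf e_i,\qquad \boldsymbol\nu_i=\frac{\tilde{\mathbf e}_i}{\sqrt2},\qquad \mathbf h_i=\Pi\sum_{j>i}\mathbf e_j,\qquad \mu_i=\|\mathbf h_i\|=\sqrt{\frac{i(n-i)}n}.$$

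The families $\{\tilde{\mathbf e}_i\}$ and $\{\mathbf h_i\}$ are dual bases of $\mathbf 1^\perp$, that is, $\mathbf h_i^T\tilde{\mathbf e}_j=\delta_{ij}$.

*Algebraic Graph Theory:* Graphs are connected and undirected, with weights $k_{jl}\ge0$. A Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Unless stated otherwise, inverses, functions and traces of Laplacians are taken on $\mathbf 1^\perp$. The total effective resistance is

$$\Xi_{\mathcal G}=n\operatorname{tr}L^{-1}.$$

By duality of the two bases, the path with link resistances $\alpha_i>0$ has Laplacian and inverse

$$P=\sum_i\alpha_i^{-1}\tilde{\mathbf e}_i\tilde{\mathbf e}_i^T,\qquad P^{-1}=\sum_i\alpha_i\mathbf h_i\mathbf h_i^T. \tag{1}$$

We often use Jensen's inequality in the form $\mathbf z^T\varphi(M)\mathbf z\ge\varphi(\mathbf z^TM\mathbf z)$, where $M$ is symmetric, $\varphi$ is convex and $\|\mathbf z\|=1$.

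## III. Problem Formulation

The positions and velocities of $n\ge4$ vehicles obey

$$d\mathbf x_t=\mathbf v_t\,dt,\qquad d\mathbf v_t=-L\mathbf v_{t-\tau}\,dt-\beta L(\mathbf x_{t-\tau}-\mathbf d)\,dt+g\,d\boldsymbol\xi_t .$$

Here $\tau>0$ is the delay, $\beta>0$ is the ratio of position to velocity gains, and $g\ne0$. The process $\boldsymbol\xi_t$ is a standard Brownian motion, and $\mathbf d=[d,2d,\dots,nd]^T$ with $d>0$. We use the dimensionless quantities

$$M=\tau L,\qquad b=\beta\tau .$$

Fix $c\ge1$ and $\varepsilon\in(0,\frac12)$. If $\bar y_i$ denotes the steady-state distance between vehicles $i+1$ and $i$, their risk of collision is

$$\mathcal R_\varepsilon^{C,i}=\inf\Big\{\delta>0\ \Big|\ \mathbb P\Big(\bar y_i<\frac d{\delta+c}\Big)<\varepsilon\Big\}.$$

The *problem* is to find the values of $\Xi_{\mathcal G}$ that are compatible with a bound on this risk, first for one pair and then for all pairs.

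## IV. Stability and Solution Statistics

### A. Known Results

For $b\in(0,1)$, let $r_1\in(0,\pi/2)$ solve $r_1\cot r_1=b$. Define

$$\vartheta=\vartheta(b)=r_1\sin r_1,\qquad S=\{(s,b)\mid 0<b<1,\ 0<s<\vartheta(b)\}.$$

We take three facts from [1, Theorems 1–3 and their proofs].

First, for $s,b>0$, all zeros of $z^2+s(z+b)e^{-z}$ have negative real part exactly when $(s,b)\in S$. The unperturbed platoon converges exactly when $(\lambda_j\tau,b)\in S$ for all $j\ge2$. We then call the graph *admissible* for $b$.

Second, an admissible graph has $\bar y_i\sim\mathcal N(d,\sigma_i^2)$, where

$$\sigma_i^2=\frac{g^2\tau^3}{\pi}V_i,\qquad V_i=\boldsymbol\nu_i^Tf(M,b)\boldsymbol\nu_i, \tag{2}$$

$$f(s,b)=\int_{\mathbb R}\frac{dr}{(sb-r^2\cos r)^2+r^2(s-r\sin r)^2}.$$

Third, let $\gamma=\sqrt{2/\pi}\,|g|\tau^{3/2}\operatorname{erf}^{-1}(1-2\varepsilon)/d$. Then $\mathcal R_\varepsilon^{C,i}=\Phi(V_i)$, where

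$$\Phi(V)=\Big(\frac1{1-\gamma\sqrt V}-c\Big)_+\quad\text{if }\gamma\sqrt V<1,\qquad \Phi(V)=\infty\quad\text{otherwise}.$$

A risk bound is thus a bound on the normalized variance $V_i$. For $0\le R<\infty$,

$$\mathcal R_\varepsilon^{C,i}\le R\iff V_i\le V_R:=\gamma^{-2}\Big(1-\frac1{R+c}\Big)^2. \tag{3}$$

### B. Partial Fraction Expansion of the Variance

Let $r_1<r_2<\cdots$ be the positive solutions of $r\cot r=b$, and set

$$A=\frac{\pi}{b(1-b)},\qquad \theta_k=r_k\sin r_k,\qquad \rho_k=\frac{2\pi}{r_k^2-b(1-b)}.$$

**Theorem 1.** *For every $(s,b)\in S$,*

$$f(s,b)=\frac A{s^2}+\sum_{k=1}^\infty\frac{\rho_k}{s(\theta_k-s)}. \tag{4}$$

*The function $f(\cdot,b)$ is strictly convex on $(0,\vartheta)$. The function $F(u)=f(1/u,b)$ satisfies*

$$0<F''(u)-2A\le\frac{2\sum_k\rho_k}{(\vartheta u-1)^3}\qquad\text{for }u>1/\vartheta. \tag{5}$$

At $(s,b)=(1.111,0.220)$, the series gives approximately $25.46$, in agreement with the numerical minimum reported in [1]. No numerical evaluation of $f$ is used in our proofs.

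**Lemma 1.** *For $(s,b)\in S$, let $p=1/\vartheta-2/\pi$ and $q=1/s-1/\vartheta$. Then*

$$f(s,b)>\frac{\pi}{bs^2}+\frac{64}{\pi^4q}>\frac{32}{\pi^4}\Big(\frac1p+\frac2q\Big). \tag{6}$$

*Every sublevel set of $f$ is a compact subset of $S$.*

For fixed $b$, it follows that $f(\cdot,b)$ has a unique minimizer $s_*$, with value $f_*$. For $V\ge f_*$, let $s_+(V)$ be the unique solution of $f(s,b)=V$ in $[s_*,\vartheta)$. These quantities depend on $b$. We also write $u_*=1/s_*$ and $\underline f=\min_Sf$.

## V. Fundamental Trade-Offs for a Single Pair

Define

$$\psi_n(s,b)=\frac1s+\max\Big\{\frac1{\vartheta(b)},\frac{n-2}{ns}\Big\}+\frac{n-3}{\vartheta(b)}.$$

**Theorem 2.** *Fix $n\ge4$, $b\in(0,1)$ and $i\in\{1,\dots,n-1\}$. An admissible graph with $V_i=V$ and $\Xi_{\mathcal G}=\Xi$ exists if and only if*

$$V\ge f_*\qquad\text{and}\qquad\Xi>n\tau\,\psi_n\big(s_+(V),b\big). \tag{7}$$

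*Consequently, for $0\le R<\infty$, an admissible graph with $\mathcal R_\varepsilon^{C,i}\le R$ and $\Xi_{\mathcal G}=\Xi$ exists if and only if (7) holds with $V=V_R$.*

The first term of $\psi_n$ comes from the relative motion of the two vehicles. The second comes from their common motion relative to the rest of the platoon. The two motions cannot be tuned independently, because the link between the vehicles has nonnegative weight. The remaining $n-3$ modes are restricted only by stability.

In our notation, the lower bound on $\mathcal R_\varepsilon^{C,i}\sqrt{\Xi_{\mathcal G}}$ in [1, Theorem 7] is the number $K_n^{0}\ge0$ given by

$$(K_n^0)^2=n\tau E\bigg[\frac{2(n-1)}\pi+\sum_{m\ge1}(m+1)\gamma^m\inf_{(s,b)\in S}f(s,b)^{m/2}\Big(\frac1s+\frac{n-2}{\vartheta(b)}\Big)\bigg], \tag{8}$$

where $E=\big(c\gamma\sqrt{\underline f}-c+1\big)_+^2$. The formula in [1] also contains a minimum over an index $j$, which is attained at $j=2$ because $s<\vartheta$.

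**Theorem 3.** *Fix $n\ge4$ and $i$. Let $b\in(0,1)$ and the admissible graph both vary.*

*(i) Suppose that finite risk is possible, that is, $\gamma^2\underline f<1$. Then*

$$\inf_{b,\,\mathcal G}\ \mathcal R_\varepsilon^{C,i}\sqrt{\Xi_{\mathcal G}}=K_n:=\min_{(s,b)\in S}\Phi\big(f(s,b)\big)\sqrt{n\tau\,\psi_n(s,b)}.$$

*Either $K_n=K_n^0=0$ or $K_n>K_n^0$.*

*(ii) Every admissible design satisfies*

$$\sigma_i^2\Big(\Xi_{\mathcal G}-\frac2\pi n(n-1)\tau\Big)>\frac{32}{\pi^5}\,g^2\tau^4\,n\big(\sqrt{n-1}+\sqrt2\big)^2, \tag{9}$$

*and the right-hand side is the infimum of the left-hand side.*

The quantity $\frac2\pi n(n-1)\tau$ is the hard limit on resistance obtained from [1, Theorem 6]. Inequality (9) shows that the variance of every inter-vehicle distance diverges as this limit is approached. Every risk therefore becomes infinite at a positive distance from the limit.

## VI. Fundamental Trade-Offs for the Entire Platoon

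A single pair can be protected at the expense of the others, which is why (7) places no upper bound on $\Xi$. The complete variance profile bounds the resistance on both sides.

**Theorem 4.** *For $b\in(0,1)$, every admissible graph satisfies*

$$\bigg|\frac{\Xi_{\mathcal G}}{n\tau}-\frac{n-1}{s_*}\bigg|\le\sum_{i=1}^{n-1}\sqrt{\frac{i(n-i)}n}\,\sqrt{\frac{2(V_i-f_*)}A}.$$

Now fix $b\in(0,1)$ and $V>f_*$. Let $\mathcal A_n$ be the set of values of $\Xi_{\mathcal G}$ over all admissible graphs with $V_i\le V$ for every $i$. For $V=V_R$, these are the graphs in which no collision risk exceeds $R$. Put

$$a=\sqrt{\frac{2(V-f_*)}A},\qquad \Gamma_n=\sum_{i=1}^{n-1}\mu_i=\frac\pi8n^{3/2}+O(n^{1/2}),$$

where the estimate follows by comparison with $\int_0^1\sqrt{t(1-t)}\,dt=\pi/8$. Define

$$\underline\Xi_n=\frac{n(n-2)\tau}{s_+(V)},\qquad \overline\Xi_n=n\tau\Big(a\Gamma_n+\frac{n-1}{s_*}\Big).$$

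**Theorem 5.** *Fix $b\in(0,1)$ and $V>f_*$. For every $n\ge4$, we have $\mathcal A_n\subseteq(\underline\Xi_n,\overline\Xi_n]$. Moreover, there are positive constants $C_1,C_2,n_0$, depending only on $b$ and $V$, such that for $n\ge n_0$,*

$$\big[\underline\Xi_n+C_2\tau,\ \overline\Xi_n-C_2\tau n^{7/4}\big]\ \subseteq\ \mathcal A_n\ \subseteq\ \big[\underline\Xi_n+C_1\tau,\ \overline\Xi_n-C_1\tau n^{7/4}\big]. \tag{10}$$

*In particular, $\inf\mathcal A_n\sim\tau n^2/s_+(V)$ and $\sup\mathcal A_n\sim\frac\pi8a\tau n^{5/2}$.*

**Remark 1.** A uniformly weighted complete graph minimizes risk [1]. Under the constraint $V_i\le V$, the least resistance of such a graph is $n(n-1)\tau/s_+(V)$. By (10), this exceeds the optimum by a term of order $n$.

**Remark 2.** Suppose that $k_{jl}=0$ whenever $|j-l|>\ell$. The vector with entries $z_j=j-(n+1)/2$ has $\|\mathbf z\|^2=n(n^2-1)/12$, and

$$\mathbf z^TM\mathbf z\le\tfrac12\ell^2\operatorname{tr}M<\tfrac12\ell^2(n-1)\vartheta .$$

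Hence $\Xi_{\mathcal G}\ge n/\lambda_2>\tau n^3/(6\vartheta\ell^2)$. By Theorem 5, keeping all risks finite as $n$ grows, with the other parameters fixed, requires a communication range $\ell$ of order at least $n^{1/4}$.

## VII. Examples of Communication Topologies

Three families of graphs show that our bounds are sharp. The weights below are those of $M=\tau L$.

### A. The Twin-Pair Graph

Let $0<s<\theta'<\vartheta$ and $t=\min\{\theta',ns/(n-2)\}$. Assign the following weights:

- $\frac12\big(s-\frac{n-2}nt\big)$ to the link between $i$ and $i+1$;
- $t/n$ to each link between one of these two vehicles and any other vehicle;
- $(\theta'-2t/n)/(n-2)$ to every remaining link.

All weights are nonnegative. The vector $\boldsymbol\nu_i$ is an eigenvector with eigenvalue $s$, and $\Pi(\mathbf e_i+\mathbf e_{i+1})$ is an eigenvector with eigenvalue $t$. The vectors of $\mathbf 1^\perp$ that vanish at $i$ and $i+1$ have eigenvalue $\theta'$. The graph is therefore admissible, $V_i=f(s,b)$, and $\operatorname{tr}M^{-1}\to\psi_n(s,b)$ as $\theta'\uparrow\vartheta$.

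### B. The Complete Graph with a Weakened Cycle

Let $n\ge5$, and let $L_\circ$ be the Laplacian of the unweighted cycle $1,2,\dots,n,1$. For $s>0$ and $t\in[0,1]$, put

$$M(s,t)=s\,\frac{n\Pi-tL_\circ}{n-3t}. \tag{11}$$

This is a Laplacian with nonnegative weights. Since $\boldsymbol\nu_i^TL_\circ\boldsymbol\nu_i=3$, we have $\boldsymbol\nu_i^TM(s,t)\boldsymbol\nu_i=s$ for every $i$. The spectrum of $L_\circ$ lies in $[0,4]$, so all eigenvalues of $M(s,t)$ on $\mathbf 1^\perp$ are within $3s/(n-3)$ of $s$.

The lower end of the window is approached at $t=1$, where consecutive vehicles have no direct link.

### C. The Resolvent Graph of a Path

For a weighted path $P$ as in (1), put

$$M=s_*\big[I-(I+u_*P)^{-1}\big], \tag{12}$$

with the inverse taken on $\mathbb R^n$. The matrix $I+u_*P$ is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore entrywise positive. Since $M\mathbf 1=0$, the matrix $M$ is a Laplacian with positive weights. On $\mathbf 1^\perp$,

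$$M^{-1}=u_*I+P^{-1}.$$

The eigenvalues of $M$ on this subspace lie in $(0,s_*)$, so the graph is admissible. The upper end of the window is approached with resistances $\alpha_i$ close to $a/\mu_i$ away from the ends of the platoon.

## VIII. Discussion

For one pair of vehicles, the trade-off is determined exactly for every $n\ge4$. For the entire platoon, it is determined up to the two remainders in (10). We have found the orders of these remainders, but not their constants.

Theorems 2, 4 and 5 are statements about variances. They apply to any risk measure that is a nondecreasing function of $\sigma_i$, including the risk of detachment in [1] and the entropic value-at-risk in [5]. Only the conversion (3) changes. They do not address the probability of a union of collision events. Directed graphs and heterogeneous delays also remain outside their scope, since the proofs rely on the spectral formula (2).

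## Appendix A: Expansion of $f(s,b)$

**Proof of Theorem 1.** Let $\chi(r)=r\cos r-b\sin r$.

*Step 1: zeros of $\chi$.* Suppose that $r\in\mathbb C\setminus\{0\}$ is a zero. The function $y(t)=\sin(rt)$ satisfies $-y''=r^2y$, $y(0)=0$ and $y'(1)=by(1)$. Integration by parts and the inequality $|y(1)|^2\le\int_0^1|y'|^2$ give

$$r^2\int_0^1|y|^2=\int_0^1|y'|^2-b|y(1)|^2\ge(1-b)\int_0^1|y'|^2>0 .$$

Thus $r$ is real.

The function $r\cot r$ is strictly decreasing on each interval $((k-1)\pi,k\pi)$. The zeros of $\chi$ are therefore $0$ and $\pm r_k$, with $(k-1)\pi<r_k<(k-\frac12)\pi$. At a nonzero root,

$$r^2-b(1-b)=\frac{r(r-\sin r\cos r)}{\sin^2r}>0,\qquad \chi'(r)=-\frac{\sin r}r\big(r^2-b(1-b)\big). \tag{13}$$

Also $\chi'(0)=1-b$, so all zeros are simple.

The sequence $\rho_k$ is positive, strictly decreasing and $O(k^{-2})$. Furthermore,

$$\theta_k=(-1)^{k-1}\frac{r_k^2}{\sqrt{r_k^2+b^2}}.$$

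Hence $\theta_1=\vartheta$, the signs of $\theta_k$ alternate, and $|\theta_k|$ increases strictly to infinity.

*Step 2: contour integration.* Let $D(r)=-r^2+s(b-\mathrm ir)e^{\mathrm ir}$. This is the characteristic function evaluated at $z=-\mathrm ir$, so it has no zero with $\operatorname{Im}r\ge0$. For real $r$, the integrand of $f$ is $1/(D(r)D(-r))$. Since $D(-r)-D(r)=2\mathrm is\chi(r)$ and $\chi$ is odd,

$$\frac1{D(r)D(-r)}=\frac{G(r)+G(-r)}{2\mathrm is},\qquad G=\frac1{\chi D}.$$

For $T=N\pi$ with $N$ a positive integer, it follows that

$$\int_{-T}^T\frac{dr}{D(r)D(-r)}=\frac1{\mathrm is}\,\mathrm{p.v.}\!\int_{-T}^TG(r)\,dr .$$

Close the contour by the rectangle with vertices $\pm T$ and $\pm T+\mathrm iT$, indented above the real poles. On the vertical sides, $|\chi(\pm T+\mathrm iy)|\ge T\cosh y-\sinh y\ge1$. On the top side, $|\chi|\ge T\sinh T-\cosh T\ge1$. On all three sides, $|D(r)|\ge|r|^2-s(b+|r|)$. Their total contribution is thus $O(1/T)$.

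There are no poles inside the contour. Letting the indentations shrink and then $N\to\infty$, we obtain

$$f(s,b)=\frac\pi s\sum_{\chi(r)=0}\frac1{\chi'(r)D(r)}.$$

At $r=0$, the denominator is $(1-b)sb$. At a nonzero root, $(b-\mathrm ir)e^{\mathrm ir}=r/\sin r$, so (13) gives

$$\chi'(r)D(r)=\big(r^2-b(1-b)\big)(r\sin r-s).$$

Combining the terms at $\pm r_k$ proves (4).

*Step 3: convexity.* The series converges locally uniformly in complex $s$ away from its poles, so it may be differentiated termwise. Write

$$f(s,b)=\frac A{s^2}+\frac1s\sum_k\frac{\rho_k}{\theta_k}+\sum_k\frac{\rho_k}{\theta_k(\theta_k-s)}.$$

The first sum is positive, since its terms alternate, decrease strictly in modulus, and begin with a positive term. The $k$th term of the second sum has second derivative $2\rho_k/(\theta_k(\theta_k-s)^3)$. This is positive because $\theta_k$ and $\theta_k-s$ have the same sign. Hence $f(\cdot,b)$ is strictly convex.

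In the variable $u=1/s$,

$$F(u)=Au^2+\sum_k\frac{\rho_ku^2}{\theta_ku-1},\qquad F''(u)-2A=2\sum_k\frac{\rho_k}{(\theta_ku-1)^3}. \tag{14}$$

For odd $k$, we have $0<\theta_ku-1<|\theta_{k+1}|u+1$ and $\rho_k>\rho_{k+1}$. Each odd term of the last series therefore exceeds the modulus of the following negative term. This proves the lower bound in (5). The upper bound follows by dropping the even terms and using $\theta_k\ge\vartheta$ for odd $k$. ∎

**Proof of Lemma 1.** For even $k$, the $k$th term in the series for $F$ in (14) exceeds $-\rho_ku^2$. Moreover,

$$\sum_{k\text{ even}}\rho_k<\sum_{k\text{ even}}\frac{2\pi}{9(k-1)^2}=\frac{\pi^3}{36}<\frac\pi{1-b}=A-\frac\pi b .$$

The odd terms are positive, so

$$F(u)>\frac{\pi u^2}b+\frac{\rho_1u^2}{\vartheta q}.$$

Since $\rho_1>8/\pi$ and $u>1/\vartheta>2/\pi$, the first inequality in (6) follows.

Next,

$$b\vartheta=r_1^2\cos r_1\le\frac{\pi^2}4\Big(\frac\pi2-r_1\Big)\le\frac{\pi^2}4\Big(\frac\pi2-\vartheta\Big).$$

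This gives $p\ge8b/\pi^3$. Hence $\pi u^2/b>4/(\pi b)\ge32/(\pi^4p)$, which is the second inequality.

The function $f$ is continuous on $S$ by dominated convergence. On a sublevel set, (6) keeps $b$, $s$ and $q$ away from zero. Since $s<\vartheta(b)$ and $\vartheta(b)\to0$ as $b\to1$, it also keeps $b$ away from one. The sublevel set is therefore compact. ∎

## Appendix B: Proofs

**Proof of Theorem 2.** *Necessity.* Let $s=\boldsymbol\nu_i^TM\boldsymbol\nu_i$. By Theorem 1 and Jensen's inequality, $V_i\ge f(s,b)\ge f_*$. Thus $s\le s_+(V_i)$. Since $M_{i,i+1}\le0$, we have

$$\tfrac12(M_{ii}+M_{i+1,i+1})\le s\le s_+(V_i). \tag{15}$$

The unit vector $\mathbf w=\sqrt{n/(2n-4)}\,\Pi(\mathbf e_i+\mathbf e_{i+1})$ is orthogonal to $\boldsymbol\nu_i$, and

$$\mathbf w^TM\mathbf w=\frac n{2(n-2)}\big(M_{ii}+M_{i+1,i+1}+2M_{i,i+1}\big)\le\frac{ns}{n-2}.$$

Complete $\boldsymbol\nu_i,\mathbf w$ to an orthonormal basis of $\mathbf 1^\perp$. Every basis vector $\mathbf z$ satisfies

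$$\mathbf z^TM^{-1}\mathbf z\ge\frac1{\mathbf z^TM\mathbf z}>\frac1\vartheta .$$

Summing gives $\operatorname{tr}M^{-1}>\psi_n(s,b)$, where the inequality is strict because $n-3\ge1$. Since $\psi_n$ decreases in $s$, we obtain (7).

*Sufficiency.* Let $s=s_+(V)$, and let $\mathcal K$ be the set of admissible $M$ with $M\boldsymbol\nu_i=s\boldsymbol\nu_i$. Every member has $V_i=V$. The set $\mathcal K$ is convex, so its image under the continuous map $M\mapsto\operatorname{tr}M^{-1}$ is an interval. By necessity and Section VII-A, this interval has infimum $\psi_n(s,b)$.

It remains to show that the interval is unbounded. Choose two vehicles $j,l\notin\{i,i+1\}$. Put a complete graph with weights $s/(n-1)$ on all vehicles except $l$, and join $l$ to $j$ with weight $\eta>0$. Then $M\boldsymbol\nu_i=s\boldsymbol\nu_i$ and $\|M\|\le s+2\eta$, so $M\in\mathcal K$ for small $\eta$. As $\eta\to0$, the graph disconnects and $\operatorname{tr}M^{-1}\to\infty$.

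The statement about risk follows from (3), because $\psi_n(s_+(V),b)$ decreases in $V$. ∎

**Proof of Theorem 3.** We use two consequences of Theorem 2.

- Every admissible design determines a point $(s,b)\in S$, with $s=s_+(V_i)$, such that $V_i=f(s,b)$ and $\Xi_{\mathcal G}>n\tau\psi_n(s,b)$.
- For every $(s,b)\in S$, the twin-pair graphs have $V_i=f(s,b)$ and resistance tending to $n\tau\psi_n(s,b)$.

*(i)* These two facts identify the infimum. It is attained as a minimum over $S$, because $\Phi$ is continuous as a map into $[0,\infty]$ and $\{f\le\gamma^{-2}\}$ is compact.

At a minimizer, put $x=\gamma\sqrt{f(s,b)}<1$. Then

$$K_n^2=n\tau\,(cx-c+1)_+^2\sum_{m\ge0}(m+1)x^m\psi_n(s,b).$$

We have $(cx-c+1)_+^2\ge E$ and

$$\psi_n(s,b)\ge\frac1s+\frac{n-2}\vartheta>\frac{2(n-1)}\pi .$$

If $E>0$, termwise comparison with (8) gives $K_n>K_n^0$, with strict inequality in the term $m=0$. If $E=0$, then $\Phi(\underline f)=0$ and both constants vanish.

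*(ii)* At the point $(s,b)$ associated with the design,

$$\frac{\Xi_{\mathcal G}}{n\tau}-\frac{2(n-1)}\pi>(n-1)p+q .$$

Lemma 1 and the Cauchy–Schwarz inequality give

$$V_i\big((n-1)p+q\big)>\frac{32}{\pi^4}\Big(\frac1p+\frac2q\Big)\big((n-1)p+q\big)\ge\frac{32}{\pi^4}\big(\sqrt{n-1}+\sqrt2\big)^2. \tag{16}$$

Together with (2), this proves (9).

For sharpness, let $b\to0$. The equation $r_1\cot r_1=b$ gives $\pi/2-r_1\sim2b/\pi$. Hence $\pi/2-\vartheta\sim2b/\pi$ and $p\sim8b/\pi^3$. Choose $s$ so that $q=\sqrt{2(n-1)}\,p$, which makes the last inequality in (16) an equality.

Then $u\to2/\pi$ and $\rho_1\to8/\pi$. The terms with $k\ge2$ in the series for $F$ have a bounded sum, since $|\theta_ku-1|\ge1$ for these $k$. Therefore

$$f(s,b)=Au^2+\frac{\rho_1u^2}{\vartheta q}+O(1)\sim\frac{32}{\pi^4}\Big(\frac1p+\frac2q\Big).$$

For small $b$, the maximum in $\psi_n$ equals $1/\vartheta$, so $\psi_n-2(n-1)/\pi=(n-1)p+q$. The twin-pair graphs thus approach equality in (9). ∎

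**Proof of Theorem 4.** For $y>1/\vartheta-u_*$, define

$$H(y)=F(u_*+y)-f_*-Ay^2 .$$

We have $H(0)=H'(0)=0$, and $H''>0$ by (5). Thus $H$ is convex and positive away from zero. With $Y=M^{-1}-u_*I$, formula (2) becomes

$$2(V_i-f_*)=A\|Y\tilde{\mathbf e}_i\|^2+\tilde{\mathbf e}_i^TH(Y)\tilde{\mathbf e}_i. \tag{17}$$

In particular, $\|Y\tilde{\mathbf e}_i\|\le\sqrt{2(V_i-f_*)/A}$. Computing the trace in the dual bases gives

$$|\operatorname{tr}Y|=\Big|\sum_i\mathbf h_i^TY\tilde{\mathbf e}_i\Big|\le\sum_i\mu_i\|Y\tilde{\mathbf e}_i\|.$$

Since $\operatorname{tr}Y=\Xi_{\mathcal G}/(n\tau)-(n-1)/s_*$, the theorem follows. ∎

**Proof of Theorem 5.** Write $s_+=s_+(V)$. All constants in this proof depend only on $b$ and $V$. Steps 1 and 2 prove the outer bounds, and Steps 3–5 prove attainability.

*Step 1: the lower bound.* Let $m_j=M_{jj}$. By (15), $m_j+m_{j+1}\le2s_+$ for all $j<n$. If $n$ is even, pairing consecutive vehicles gives $\sum_j1/m_j\ge n/s_+$.

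Suppose that $n=2l+1$. After any one odd index is deleted, the remaining indices form $l$ consecutive pairs. Averaging over the $l+1$ possible deletions gives

$$\frac l{l+1}\sum_{j\text{ odd}}m_j+\sum_{j\text{ even}}m_j\le2ls_+ .$$

By the Cauchy–Schwarz inequality,

$$\sum_j\frac1{m_j}\ge\frac{\big(\sqrt{l(l+1)}+l\big)^2}{2ls_+}=\frac{n+\sqrt{n^2-1}}{2s_+}\ge\frac1{s_+}\Big(n-\frac1{2n}\Big).$$

The final bound thus holds for both parities.

For $\mathbf z=\Pi\mathbf e_j$, the Cauchy–Schwarz inequality also gives the known estimate $\mathbf z^TM^{-1}\mathbf z\ge(1-1/n)^2/m_j$; see [12]. Summing over $j$,

$$\operatorname{tr}M^{-1}\ge\Big(1-\frac1n\Big)^2\frac{n-1/(2n)}{s_+}\ge\frac{n-2+1/(2n)}{s_+}.$$

Hence $\Xi_{\mathcal G}\ge\underline\Xi_n+\tau/(2s_+)$ for every $n\ge4$.

*Step 2: the upper bound.* Theorem 4 gives $\Xi_{\mathcal G}\le\overline\Xi_n$ for every $n\ge4$. We now show that the deficit has order at least $n^{7/4}$.

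Let $P_0$ be the path (1) with resistances $a/\mu_i$, so that $\operatorname{tr}P_0^{-1}=a\Gamma_n$. The left side of (17) is at most $Aa^2$. Multiplying by $\mu_i/a$ and summing, we obtain

$$\operatorname{tr}\big[P_0\big(AY^2+H(Y)\big)\big]\le Aa\Gamma_n .$$

Let $\omega_1\le\dots\le\omega_{n-1}$ be the positive eigenvalues of $P_0$, with orthonormal eigenvectors $\mathbf z_k$. Expanding the square gives

$$\sum_k\omega_k\,\mathbf z_k^T\big[A(Y-\omega_k^{-1}I)^2+H(Y)\big]\mathbf z_k\le2A\big(a\Gamma_n-\operatorname{tr}Y\big). \tag{18}$$

Every summand on the left is nonnegative.

For $0<\omega\le1$ and every $y$ in the domain of $H$,

$$\omega\big[A(y-1/\omega)^2+H(y)\big]\ge\eta_0:=\min\{A/4,\,H(1/2)\}>0 .$$

Indeed, if $y\le1/(2\omega)$, the first term contributes at least $A/(4\omega)$. Otherwise, convexity and $H(0)=0$ give $H(y)\ge H(1/(2\omega))\ge H(1/2)/\omega$. By the spectral theorem for $Y$, each summand of (18) with $\omega_k\le1$ is at least $\eta_0$.

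The weights of $P_0$ are at most $\sqrt n/(2a)$. The positive eigenvalues of the unweighted path are $4\sin^2(\pi k/(2n))$. The min–max principle therefore gives $\omega_k\le\pi^2k^2/(2an^{3/2})$. For large $n$, at least $\lfloor\sqrt{2a}\,n^{3/4}/\pi\rfloor$ of the $\omega_k$ are at most one. By (18),

$$\overline\Xi_n-\Xi_{\mathcal G}=n\tau\big(a\Gamma_n-\operatorname{tr}Y\big)\ge\frac{\eta_0\,n\tau}{2A}\Big\lfloor\frac{\sqrt{2a}}{\pi}n^{3/4}\Big\rfloor .$$

Together with Step 1, this proves the second inclusion in (10).

*Step 3: approaching the lower end.* Consider (11) with $s\in[s_*,s_+]$ and $t\in[0,1]$. For large $n$, all its eigenvalues on $\mathbf 1^\perp$ lie in a fixed compact subinterval of $(0,\vartheta)$.

Expand $f(\cdot,b)$ about $s$. The linear term contributes nothing to $V_i$, because $\boldsymbol\nu_i^TM(s,t)\boldsymbol\nu_i=s$. Hence, uniformly in $i$, $s$ and $t$,

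$$V_i\le f(s,b)+C_3n^{-2}.$$

By convexity,

$$f(s,b)\le V-\frac{V-f_*}{s_+-s_*}(s_+-s).$$

There is thus a constant $C_4$ such that all $V_i\le V$ whenever $s_*\le s\le s_n:=s_+-C_4n^{-2}$. For large $n$, we have $s_n>s_*$.

The positive eigenvalues $\lambda_j^\circ$ of $L_\circ$ are at most $4$ and sum to $2n$. Therefore

$$\operatorname{tr}M(s_n,1)^{-1}=\frac{n-3}{s_n}\sum_{j=2}^n\frac1{n-\lambda_j^\circ}=\frac{n-3}{s_n}\Big(1+\frac1n+O(n^{-2})\Big)=\frac{n-2}{s_+}+O(n^{-1}).$$

This graph has resistance $\underline\Xi_n+O(\tau)$.

*Step 4: approaching the upper end.* By (5) and $\vartheta u_*>1$, there is a constant $C>0$ such that $H''(y)\le2C(1+y)^{-3}$ for $y\ge0$. Integrating twice,

$$H(y)\le C\,\frac{y^2}{1+y}\qquad(y\ge0). \tag{19}$$

Define $\alpha_i>0$ by

$$A\mu_i^2\alpha_i^2+2C\alpha_i^{3/2}=Aa^2, \tag{20}$$

and take the resolvent graph (12) with these resistances. Then $Y=P^{-1}$ and $Y\tilde{\mathbf e}_i=\alpha_i\mathbf h_i$. Also $Y^2(I+Y)^{-1}=P^{-1}-(I+P)^{-1}$. From (17) and (19),

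$$2(V_i-f_*)\le A\mu_i^2\alpha_i^2+C\big[\alpha_i-\tilde{\mathbf e}_i^T(I+P)^{-1}\tilde{\mathbf e}_i\big]. \tag{21}$$

We claim that the bracket is at most $2\alpha_i^{3/2}$. This is immediate if $\alpha_i\ge1$, so suppose that $\alpha_i<1$. By reflection symmetry, we may assume $i\le n/2$. Then (20) gives $\alpha_j\ge\alpha_i$ for $j\le i$.

Put $\zeta=1-\sqrt{\alpha_i}$. Define $\mathbf y\in\mathbb R^n$ by $y_j=-\alpha_i\zeta^{\,i-j}$ for $j\le i$ and $y_j=0$ for $j>i$. Summing geometric series,

$$\tilde{\mathbf e}_i^T\mathbf y=\alpha_i,\qquad \|\mathbf y\|^2\le\frac{\alpha_i^2}{1-\zeta^2}\le\alpha_i^{3/2},\qquad \mathbf y^TP\mathbf y\le\alpha_i+\alpha_i\frac{(1-\zeta)^2}{1-\zeta^2}\le\alpha_i+\alpha_i^{3/2}.$$

Since $I+P$ is positive definite on $\mathbb R^n$,

$$\tilde{\mathbf e}_i^T(I+P)^{-1}\tilde{\mathbf e}_i\ge2\tilde{\mathbf e}_i^T\mathbf y-\mathbf y^T(I+P)\mathbf y\ge\alpha_i-2\alpha_i^{3/2}.$$

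This proves the claim. By (20) and (21), $V_i\le V$ for every $i$.

Equation (20) also gives $\alpha_i<a/\mu_i$, and hence

$$a-\mu_i\alpha_i=\frac{2C\alpha_i^{3/2}}{A(a+\mu_i\alpha_i)}\le\frac{2C\sqrt a}A\,\mu_i^{-3/2}.$$

Using $\mu_i^2\ge\frac12\min\{i,n-i\}$, we conclude that

$$a\Gamma_n-\operatorname{tr}Y=\sum_i\mu_i(a-\mu_i\alpha_i)\le\frac{2C\sqrt a}A\sum_i\mu_i^{-1/2}=O(n^{3/4}).$$

This graph has resistance $\overline\Xi_n-O(\tau n^{7/4})$.

*Step 5: intermediate values.* The graphs of Step 3, with $(s,t)\in[s_*,s_n]\times[0,1]$, form a connected family that contains $s_*\Pi$.

In Step 4, replace each $\alpha_i$ by $t\alpha_i$, with $0<t\le1$. This gives admissible graphs with $M^{-1}=u_*I+tP^{-1}$, and the family extends continuously to $s_*\Pi$ at $t=0$. Since $F$ increases on $[u_*,\infty)$, all of these graphs satisfy $V_i\le V$.

The union of the two families is connected, and $\Xi_{\mathcal G}$ is continuous on it. Thus $\mathcal A_n$ contains every value between the two resistances found in Steps 3 and 4. This proves the first inclusion in (10). ∎
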